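# Slack Blocks, Duality Gaps, and Complementary Unboundedness in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenchel's theorem excludes a duality gap by a condition on effective domains, and E. L. Peterson used conditions on domains to extend Clark's unboundedness theorem to convex programming. We determine exactly when the primal and dual domains exclude a gap. The problem is to minimize a sum of closed convex functions of separate blocks of variables over a polyhedral cone in finite dimensions, and both it and its dual are assumed feasible. Call a block *slack* if a primal feasible solution reaches the relative interior of its domain, or a dual feasible solution reaches the relative interior of its conjugate domain. All objectives with the given domains and conjugate domains are free of gaps if and only if every block is slack. In a block that is not slack, the primal and dual objectives can be taken independently from any two functions with those domains, subject only to Fenchel's inequality.

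We also show that, when all blocks are slack, each block is unbounded on the primal or on the dual feasible set. The only possible exceptions are blocks whose two closed domains have orthogonal complementary vector spaces as recession cones. This carries one half of a theorem of A. C. Williams from linear to convex programming.

## 1. Introduction

Peterson [12] studies a convex program and its dual through three sets: a cone, the domain of the objective function, and the domain of its conjugate. He gives regularity conditions on these sets under which, if either problem is feasible, one of the two feasible sets is unbounded. This extends theorems of Clark [5] and of Avriel and Williams [1]; for ordinary Lagrangian duality see also Duffin [6]. Peterson observes that even the strongest combination of his conditions permits a duality gap.

That observation suggests a question: *which conditions on the same three sets do exclude a gap?* We answer it for objectives that are sums over blocks of variables, as they are in most of Peterson's applications. The answer also bears on a matter he left open, namely how far the variable-by-variable theorem of Williams [17] extends beyond linear programming.

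Several sufficient conditions are known. Fenchel's theorem [13, §31] requires a relative interior point in all blocks on the same side. Rockafellar's monotropic duality theorem [14] requires one-dimensional blocks; see also Tseng [15]. Bertsekas [2] treats general blocks through a closedness condition on $\varepsilon$-subdifferentials, an approach pursued in [3,4]. That condition depends on function values, not just on domains.

The closest converse results that we know are of three kinds. Ernst and Théra [7] show that the interiority condition on the primal domains is, in a suitable sense, necessary for a conclusion that includes dual attainment. Ernst and Volle [8] characterize the objectives, and the feasible sets, for which an ordinary program has no gap whatever its remaining data. Tunçel and Wolkowicz [16] and Pataki [11] relate gaps in conic programs to degeneracy of the data. To our knowledge, none of these gives a necessary and sufficient condition with both the primal and the dual domains held fixed.

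We state the result in the geometric programming formulation and then translate it into others. Terminology follows [13]. For a nonempty convex set $C$, we write $0^+C$ for its recession cone, $\operatorname{par}C$ for the vector space parallel to its affine hull, and
$$\sigma_C(e)=\sup_{x\in C}\langle x,e\rangle,\qquad \operatorname{bar}C=\{e\mid \sigma_C(e)<\infty\}$$
for its support function and barrier cone. Its indicator function is $\delta_C$, and the polar of a cone $K$ is $K^\circ$.

## 2. The Main Result

The following hypotheses are in force throughout:

- $E=E_1\times\dots\times E_m$ is a product of finite-dimensional Euclidean spaces, the *blocks*;
- $X$ is a nonempty closed convex cone in $E$, with dual cone $Y=-X^\circ$;
- $g_i$ is a closed proper convex function on $E_i$ with domain $C_i$, and its conjugate $h_i$ has domain $D_i$.

Put $g(x)=\sum g_i(x_i)$ and $C=\prod C_i$. The conjugate of $g$ is $h(y)=\sum h_i(y_i)$, with domain $D=\prod D_i$. The case $m=1$ is the setting of [12].

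**PROBLEM $\mathcal A$.** On the feasible set $S=X\cap C$, find $\varphi=\inf_S g$.

**PROBLEM $\mathcal B$.** On the feasible set $T=Y\cap D$, find $\psi=\inf_T h$.

*We assume that $S$ and $T$ are both nonempty.* Their projections on $E_i$ are denoted by $S_i$ and $T_i$. Fenchel's inequality shows that $\varphi$ and $\psi$ are finite, and that the *duality gap* $\varphi+\psi$ satisfies
$$\varphi+\psi\ \ge\ \mu:=\inf\{\langle x,y\rangle\mid x\in S,\ y\in T\}\ \ge\ 0. \tag{1}$$
The two problems are symmetric, so each statement has a dual obtained by exchanging their roles.

**DEFINITION.** A closed convex function on $E_i$ is *akin* to $g_i$ if its domain is $C_i$ and the domain of its conjugate is $D_i$. A problem is *akin* to $\mathcal A$ if it is obtained by replacing each $g_i$ with a function akin to it.

Block $i$ is *slack* if
$$S_i\cap\operatorname{ri}C_i\ne\emptyset\quad\text{or}\quad T_i\cap\operatorname{ri}D_i\neq\emptyset,$$
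and *tight* otherwise. It is *split* if $0^+\operatorname{cl}C_i$ and $0^+\operatorname{cl}D_i$ are orthogonal complementary vector spaces in $E_i$.

The cone $X$ is *tame* if it is polyhedral, or $\operatorname{ri}X$ meets $C$, or $\operatorname{ri}Y$ meets $D$.

Akin problems have the same feasible sets $S$ and $T$, the same slack blocks and the same split blocks. Tameness is also common to them. Different blocks may be slack on different sides.

**Proposition.** *Let $S$ and $T$ be nonempty.*

**(I)** *If $X$ is tame, the following are equivalent:*

- *(a) no problem akin to $\mathcal A$ has a positive duality gap;*
- *(b) every block is slack;*
- *(c) every block of dimension at least two is slack.*

**(II)** *If $X$ is tame and these conditions hold, then for every block $i$ that is not split, at least one of $S_i$ and $T_i$ is unbounded.*

**(III)** *Let $X$ be arbitrary, let block $i$ be tight, and let $g_i'$ and $g_i''$ be akin to $g_i$. There is a function $\tilde g_i$ akin to $g_i$ with*
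$$\tilde g_i=g_i'\ \text{ on }S_i,\qquad \tilde g_i^{\,*}=(g_i'')^*\ \text{ on }T_i$$
*if and only if $g_i'(x)+(g_i'')^*(y)\ge\langle x,y\rangle$ for all $x\in S_i$ and $y\in T_i$.*

*For each $\gamma>0$, some akin problem has an objective $\tilde g$ with $g-\gamma\le\tilde g\le g$ that equals $g$ on $S$ and whose conjugate equals $h+\gamma$ on $T$. The gaps of the akin problems form one of the intervals $(\mu,\infty)$ and $[\mu,\infty)$. They form $[0,\infty)$ if $X$ is a vector space.*

The proof is in Appendix A.

For tame $X$, part (I) says that slackness is the weakest condition on the cone and the domains that excludes a gap. Part (III) describes what happens without it. The primal problem can be left untouched while the dual objective is raised by any constant. Since a uniform change of size $\varepsilon$ in $g$ moves the gap by at most $2\varepsilon$, the gap-free problems are then nowhere dense among the akin problems, for uniform convergence on $C$.

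The exception in part (II) is unavoidable. If $m=1$ and the block is split, let $K=0^+\operatorname{cl}C$ and take $X=K^\perp$. Then $S=C\cap K^\perp$ and $T=D\cap K$ are both nonempty and bounded. Peterson's first counterexample is of this kind. His second shows that "at least one" cannot be replaced by "exactly one," as it can in linear programming. A one-dimensional block is split precisely when $C_i$ or $D_i$ is bounded.

Appendix B shows that tameness cannot be omitted from (I), that slackness cannot be omitted from (II), that the conclusion of (II) does not imply slackness, and that $\mu$ can be positive.

## 3. Other Formulations

In this section $X$ is a vector space and is therefore tame. Both problems are still assumed feasible.

### 3.1. The Fenchel–Rockafellar Formulation

Given a matrix $M$, let $m=2$ and $X=\{(z,Mz)\}$. The two problems minimize
$$g_1(z)+g_2(Mz)\qquad\text{and}\qquad h_1(-M^{t}w)+h_2(w).$$
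Each block can be slack on either side. If both are slack on the same side, averaging two feasible solutions gives one that serves both. Part (I) therefore reads:

> All pairs $g_1,g_2$ with the four domains $C_1,C_2,D_1,D_2$ are free of gaps if and only if one of the following holds:
>
> 1. $M(\operatorname{ri}C_1)$ meets $\operatorname{ri}C_2$;
> 2. $-M^t(\operatorname{ri}D_2)$ meets $\operatorname{ri}D_1$;
> 3. $M(\operatorname{ri}C_1)$ meets $C_2$, and $-M^t(\operatorname{ri}D_2)$ meets $D_1$;
> 4. $M(C_1)$ meets $\operatorname{ri}C_2$, and $-M^t(D_2)$ meets $\operatorname{ri}D_1$.

The first two conditions are the classical ones [13, Corollary 31.2.1]. They do not suffice for the converse. For example, let $M$ be the identity on $\mathbb R^2$, let $g_1(z)=e^{-z_1}$ on the line $z_2=0$, and let $g_2(z)=z_2\log z_2$ on the half-plane $z_2\ge0$. Then only the third condition holds.

### 3.2. The Rockafellar Formulation

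Let $m=1$ and $X=\mathbb R^p\times\{0\}\subseteq\mathbb R^{p+q}$. The two problems minimize $g(z,0)$ and $h(0,w)$. The single block is slack exactly when one of the problems is strongly consistent in the sense of [13, §29]. Hence:

> If neither problem is strongly consistent, then every nonnegative number is the duality gap of some closed convex function with domain $C$ and conjugate domain $D$.

### 3.3. Networks and Linear Programs

Let $X$ be the space of circulations in a network and $Y$ the space of tensions, with one scalar block per arc. Condition (c) is vacuous. Thus part (I) contains the monotropic duality theorem [14] for feasible pairs. Part (II) says that an arc whose intervals $C_i$ and $D_i$ are both unbounded carries unbounded feasible flows or unbounded feasible tensions. For scalar arcs this can also be read from Minty's painting lemma [10]. The proposition shows that both conclusions persist when groups of arcs are coupled through joint cost functions, provided each group is slack.

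For a linear program with constraints $Ax=b$ and $x\ge0$, choose $\bar x$ with $A\bar x=b$. Take $X=\ker A$ and $g_i(t)=c_it$ on $[-\bar x_i,\infty)$. Part (II) then says that each variable or its complementary dual slack is unbounded. This is one half of Williams's theorem [17].

## Appendix A

Four theorems lead to the proposition. We repeatedly use the following consequence of the definition of the conjugate. If a closed proper convex function $g$ has domain $C$ and its conjugate $h$ has domain $D$, then
$$h(w+se)\le h(w)+s\,\sigma_C(e),\qquad g(z+td)\le g(z)+t\,\sigma_D(d) \tag{2}$$
for $s,t>0$. In particular $\operatorname{bar}C\subseteq0^+D$, which is Lemma 3 of [12], and $\operatorname{bar}D\subseteq 0^+C$.

The first theorem concerns a single block. It says that the boundary values of a convex function and those of its conjugate are independent, apart from Fenchel's inequality. Its use of the arithmetic–geometric mean inequality is modelled on the familiar gap example $e^{-\sqrt{zu}}$.

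**Theorem 1.** *Let $f_1,f_2$ be closed proper convex functions with a common domain $C$, whose conjugates have a common domain $D$. Let $A\subseteq C\setminus\operatorname{ri}C$ and $B\subseteq D\setminus\operatorname{ri}D$ be nonempty, and suppose that*
$$f_1(a)+f_2^*(b)\ge\langle a,b\rangle\qquad(a\in A,\ b\in B).$$
*Then there is a closed convex function $f$ with domain $C$ and conjugate domain $D$ such that*
$$f=f_1\text{ on }A,\qquad f^*=f_2^*\text{ on }B,\qquad f\le\max(f_1,f_2),\qquad f^*\le\max(f_1^*,f_2^*).$$

**Proof.** We need two lemmas.

**Lemma 1.** *The conjugate of $\max(f_1^*,f_2^*)$ has domain $C$. The conjugate of $\max(f_1,f_2)$ has domain $D$.*

*Proof.* Both $f_1$ and $f_2$ have recession function $\sigma_D$ [13, Theorem 13.3]. The convex hull of two closed proper convex functions with the same recession function is closed [13, Corollary 9.8.3]. So $\operatorname{conv}\{f_1,f_2\}$ is the conjugate of $\max(f_1^*,f_2^*)$ [13, Theorem 16.5], and its domain is $C$. The second assertion is the dual of the first. q.e.d.

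For each $a\in A$ choose a unit vector $e_a\in\operatorname{par}C$ with $\langle a,e_a\rangle=\sigma_C(e_a)$ [13, Corollary 11.6.2]. For each $b\in B$ choose likewise a unit vector $d_b\in\operatorname{par}D$ with $\langle d_b,b\rangle=\sigma_D(d_b)$. By (2), $d_b$ is a recession direction of $C$. Since $\langle\cdot,e_a\rangle$ is bounded above on $C$,
$$\langle d_b,e_a\rangle\le0. \tag{3}$$

For $z\in\operatorname{ri}C$, let $\rho(z)>0$ be the radius of some closed ball about $z$, relative to $\operatorname{aff}C$, that lies in $C$. Define $\rho'(w)$ similarly for $w\in\operatorname{ri}D$. Then
$$\sigma_C(e_a)-\langle z,e_a\rangle\ge\rho(z),\qquad \sigma_D(d_b)-\langle d_b,w\rangle\ge\rho'(w). \tag{4}$$
Put
$$p(z)=1+|z|+|f_2(z)|,\qquad t(z)=p(z)^2/\rho(z),$$
$$q(w)=1+|w|+|f_1^*(w)|,\qquad s(w)=q(w)^2/\rho'(w).$$

Let $U$ consist of the points $(a,f_1(a))$ for $a\in A$, together with the shifted points
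$$\bigl(z+t(z)d_b,\ \ f_2(z)+t(z)\sigma_D(d_b)\bigr)\qquad(z\in\operatorname{ri}C,\ b\in B).$$
Let $V$ consist of the points $(b,f_2^*(b))$ for $b\in B$, together with the shifted points
$$\bigl(w+s(w)e_a,\ \ f_1^*(w)+s(w)\sigma_C(e_a)\bigr)\qquad(w\in\operatorname{ri}D,\ a\in A).$$
By (2), the shifted points of $U$ lie in $\operatorname{epi}f_2$ and those of $V$ lie in $\operatorname{epi}f_1^*$.

**Lemma 2.** *If $(x,\xi)\in U$ and $(y,\eta)\in V$, then $\xi+\eta\ge\langle x,y\rangle$.*

*Proof.* If neither point is shifted, this is the hypothesis. If exactly one is shifted, it is Fenchel's inequality for $f_1$ or for $f_2$. If both are shifted, then, suppressing arguments,
$$\begin{aligned}
\xi+\eta-\langle x,y\rangle={}&\bigl[f_2(z)+f_1^*(w)-\langle z,w\rangle\bigr]+t\bigl[\sigma_D(d_b)-\langle d_b,w\rangle\bigr]\\
&+s\bigl[\sigma_C(e_a)-\langle z,e_a\rangle\bigr]-ts\langle d_b,e_a\rangle .
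\end{aligned}$$
The first bracket is at least $-pq$. By (3) and (4), the remaining terms total at least
$$p^2\rho'/\rho+q^2\rho/\rho'\ \ge\ 2pq.\qquad\text{q.e.d.}$$

Now define
$$\ell(x)=\sup_{(y,\eta)\in V}\bigl[\langle x,y\rangle-\eta\bigr],\qquad k=\bigl(\max(f_1^*,f_2^*)\bigr)^*,\qquad f=\max(\ell,k).$$
The function $f$ is closed and convex. Because $V\subseteq\operatorname{epi}f_1^*\cup\operatorname{epi}f_2^*$, we have $\ell\le\max(f_1,f_2)$. Also $k\le\min(f_1,f_2)$. Hence
$$k\le f\le\max(f_1,f_2),\qquad \bigl(\max(f_1,f_2)\bigr)^*\le f^*\le\max(f_1^*,f_2^*).$$
Lemma 1 now shows that $f$ has domain $C$ and $f^*$ has domain $D$.

For $(x,\xi)\in U$, Lemma 2 gives $\ell(x)\le\xi$, and $U\subseteq\operatorname{epi}f_1\cup\operatorname{epi}f_2$ gives $k(x)\le\xi$. Thus $U\subseteq\operatorname{epi}f$. Since $f\ge\ell$, we also have $V\subseteq\operatorname{epi}f^*$. In particular $f\le f_1$ on $A$ and $f^*\le f_2^*$ on $B$.

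For the reverse inequalities, let $a\in A$ and $w\in\operatorname{ri}D$. The shifted point of $V$ associated with $w$ and $a$ gives
$$f(a)\ge\langle a,w+s(w)e_a\rangle-f_1^*(w)-s(w)\sigma_C(e_a)=\langle a,w\rangle-f_1^*(w).$$
The supremum of the right side over $\operatorname{ri}D$ is $f_1(a)$ [13, Corollary 12.2.2]. In the same way, the shifted points of $U$ give $f^*(b)\ge\langle z,b\rangle-f_2(z)$ for all $z\in\operatorname{ri}C$. Hence $f^*(b)\ge f_2^*(b)$. q.e.d.

We return to the hypotheses of section 2. By averaging finitely many feasible solutions [13, Theorem 6.1], we fix $x^0\in S$ and $y^0\in T$ such that

- $x_i^0\in\operatorname{ri}C_i$ whenever $S_i$ meets $\operatorname{ri}C_i$, and $x^0\in\operatorname{ri}X$ if $S$ meets $\operatorname{ri}X$;
- $y_i^0\in\operatorname{ri}D_i$ whenever $T_i$ meets $\operatorname{ri}D_i$, and $y^0\in\operatorname{ri}Y$ if $T$ meets $\operatorname{ri}Y$.

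The next theorem is the sufficiency half of part (I). It combines the usual primal and dual arguments for Fenchel's theorem by means of Hoffman's bound [9]. We use the bound in the following form. If $\Pi$ is a polyhedron and $L$ is linear, then $L(\Pi)$ is closed, and there is a constant $\kappa$ such that
$$\operatorname{dist}\bigl(\pi,\ \Pi\cap L^{-1}(b)\bigr)\le\kappa\,|L\pi-b|\qquad(\pi\in\Pi,\ b\in L(\Pi)).$$

**Theorem 2.** *If $X$ is tame, and each block either is slack or has a polyhedral function $g_i$, then $\varphi+\psi=0$.*

**Proof.** Suppose first that $X$ is polyhedral. Partition the blocks into sets $I,J,P$ such that $x_i^0\in\operatorname{ri}C_i$ for $i\in I$, $y_i^0\in\operatorname{ri}D_i$ for $i\in J$, and $g_i$ is polyhedral for $i\in P$.

The convex function $v(u)=\inf_{x\in X}g(x+u)$ has conjugate $h+\delta_Y$. It is proper because $S$ and $T$ are nonempty, so $(\operatorname{cl}v)(0)=v^{**}(0)=-\psi$. Hence there are $x^k\in X$ and $z^k\in C$ with
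$$z^k-x^k\to0,\qquad g(z^k)\to-\psi .$$

Put $f_i=g_i-\langle\cdot,y_i^0\rangle$. Each $f_i$ is bounded below by $-h_i(y_i^0)$. Since $\langle x^k,y^0\rangle\ge0$, the sums $\sum_i f_i(z_i^k)$ are bounded above. Each sequence $f_i(z_i^k)$ is therefore bounded.

For $i\in J$, let $\pi_i$ be the orthogonal projection on $\operatorname{par}D_i$. The formula
$$f_i(z)=\sup_{y\in D_i}\bigl[\langle z,y-y_i^0\rangle-h_i(y)\bigr]$$
shows that $f_i(z)=f_i(\pi_iz)$. Since $h_i$ is bounded on a relative ball about $y_i^0$, it also shows that $f_i(z)\ge\delta|\pi_iz|-c$ for some $\delta>0$ and some $c$. Passing to a subsequence, we may assume that $\pi_iz_i^k\to\bar z_i$ for $i\in J$. Closedness then gives $f_i(\bar z_i)\le f_i(z_i^k)+o(1)$.

Apply Hoffman's bound to
$$\Pi=\{(x,z)\mid x\in X,\ \ z_i\in\operatorname{aff}C_i\ (i\in I),\ \ z_i\in C_i\ (i\in P)\}$$
and $L(x,z)=\bigl(z-x,\ (\pi_iz_i)_{i\in J}\bigr)$. The points $(x^k,z^k)$ lie in $\Pi$, and their images tend to $(0,\bar z)$. We obtain $\hat x^k\in X$ with $\hat x^k-z^k\to0$ and
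$$\hat x_i^k\in\operatorname{aff}C_i\ \ (i\in I),\qquad \pi_i\hat x_i^k=\bar z_i\ \ (i\in J),\qquad \hat x_i^k\in C_i\ \ (i\in P).$$
For $i\in J$,
$$g_i(\hat x_i^k)=f_i(\bar z_i)+\langle\hat x_i^k,y_i^0\rangle\le g_i(z_i^k)+o(1).$$
The inequality $g_i(\hat x_i^k)\le g_i(z_i^k)+o(1)$ also holds for $i\in P$, because a polyhedral function is Lipschitz on its domain.

Fix $\varepsilon\in(0,1)$. For $i\in I$ write
$$(1-\varepsilon)\hat x_i^k+\varepsilon x_i^0=(1-\varepsilon)z_i^k+\varepsilon w_i^k .$$
The points $w_i^k$ lie in $\operatorname{aff}C_i$ and tend to $x_i^0\in\operatorname{ri}C_i$. So $g_i(w_i^k)\to g_i(x_i^0)$ [13, Theorem 10.1]. Using convexity in every block, we get
$$\varphi\le g\bigl((1-\varepsilon)\hat x^k+\varepsilon x^0\bigr)\le(1-\varepsilon)g(z^k)+\varepsilon g(x^0)+o(1).$$
Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\varphi\le-\psi$. Equality follows from (1).

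If $X$ is tame but not polyhedral, minimize $g(x)+\delta_X(x')$ over the vector space $\{(x,x')\mid x=x'\}$. The dual problem minimizes $h(y)+\delta_{-Y}(y')$ subject to $y'=-y$. The infima are unchanged, the old slack blocks remain slack, and tameness says that the new block is slack. The case already proved now applies. q.e.d.

The third theorem localizes complementary unboundedness. It assumes nothing about the slackness of the block under consideration.

**Theorem 3.** *Let $X$ be tame, and suppose that each block $j\ne i$ either is slack or has a polyhedral function $g_j$. If $S_i$ and $T_i$ are both bounded, then block $i$ is split.*

**Proof.** Put $G(x)=\sum_{j\ne i}g_j(x_j)$ and $H(y)=\sum_{j\neq i}h_j(y_j)$, and define the convex sets
$$C'=\{x_i\mid x\in X,\ G(x)<\infty\},\qquad D'=\{y_i\mid y\in Y,\ H(y)<\infty\}.$$
Then $S_i=C_i\cap C'$ and $T_i=D_i\cap D'$. Fenchel's inequality gives
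$$G(x)+H(y)\ge-\langle x_i,y_i\rangle\qquad(x\in X,\ y\in Y). \tag{5}$$

**Lemma 3.** *Let $f$ be a closed proper convex function on $E_i$ that is finite at $x_i^0$. If*
$$\beta=\inf_{x\in X}\,[G(x)+f(x_i)]>-\infty,$$
*then $0\in\operatorname{cl}(D'-\operatorname{dom}f^*)$.*

*Proof.* For $N>|x_i^0|$, replace $g_i$ by the restriction of $f$ to the closed ball of radius $N$ about $0$. The conjugate of this restriction is the everywhere finite function
$$y_i\mapsto\inf_w\,\bigl[f^*(w)+N|y_i-w|\bigr]$$
[13, Theorem 16.4]. The points $x^0$ and $y^0$ remain feasible. So the cone remains tame and the other slack blocks remain slack, while block $i$ is now slack on the dual side.

The new primal infimum is at least $\beta$. By Theorem 2, there are $y\in Y$ and $w$ with
$$H(y)+f^*(w)+N|y_i-w|\le1-\beta .$$
In particular $y_i\in D'$ and $w\in\operatorname{dom}f^*$. By (5) and Fenchel's inequality,
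$$H(y)+f^*(w)\ge-G(x^0)-f(x_i^0)-|x_i^0|\,|y_i-w| .$$
Thus $(N-|x_i^0|)\,|y_i-w|$ is bounded by a constant independent of $N$. Let $N\to\infty$. q.e.d.

Let $K,K',M,M'$ be the recession cones of the closures of $C_i,C',D_i,D'$, respectively.

Since $S_i$ is bounded, Lemma 3 applies to $f=g_i+\langle\cdot,c\rangle$ for every $c\in E_i$. Here $\operatorname{dom}f^*=D_i+c$. So the convex set $D'-D_i$ is dense in $E_i$, and hence equals $E_i$. It follows that $\operatorname{ri}D_i$ meets $\operatorname{ri}D'$, and therefore $\operatorname{cl}T_i=\operatorname{cl}D_i\cap\operatorname{cl}D'$ [13, Corollary 6.6.2 and Theorem 6.5]. As $T_i$ is bounded, $M\cap M'=\{0\}$. The hypotheses are symmetric, because conjugacy preserves polyhedrality [13, Theorem 19.2], so the dual argument also applies. Thus
$$K\cap K'=\{0\},\qquad M\cap M'=\{0\}. \tag{6}$$

Next let $c\in-\operatorname{bar}C'$ and $t>0$. By (5) with $y=y^0$, Lemma 3 applies to $f=\langle\cdot,\,y_i^0+tc\rangle$. It yields $y_i^0+tc\in\operatorname{cl}D'$. Hence $c\in M'$ [13, Theorem 8.3]. We also have $\operatorname{bar}C_i\subseteq M$ by (2). The closure of the barrier cone of a convex set is the polar of the recession cone of its closure [13, Corollary 14.2.1]. Therefore
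$$K^\circ\subseteq M,\qquad -(K')^\circ\subseteq M'. \tag{7}$$

By (6) and (7), the polar of $K-K'$ is $\{0\}$, so $K-K'=E_i$. Given $k\in K$, write $-k=k_1-k'$ with $k_1\in K$ and $k'\in K'$. Then $k'=k+k_1\in K\cap K'=\{0\}$, and so $-k=k_1\in K$. Hence $K$ is a vector space, and by the same argument so is $K'$. They are complementary, and consequently so are $K^\perp$ and $(K')^\perp$.

Finally, write any $u\in M$ as $u=a+b$ with $a\in K^\perp$ and $b\in(K')^\perp$. By (7), $b=u-a$ lies in both $M$ and $M'$, so $b=0$. Thus $M=K^\perp$, and block $i$ is split. q.e.d.

The last theorem uses complementary unboundedness to dispose of the scalar blocks.

**Theorem 4.** *If $X$ is tame and every block of dimension at least two is slack, then every block is slack.*

**Proof.** Let $j$ be a tight one-dimensional block. Neither $C_j$ nor $D_j$ is a singleton, and each contains an endpoint. Suppose that $C_j$ contains a left endpoint $a$; the other case is symmetric. By (2), $D_j$ is unbounded below, so $D_j=(-\infty,b]$ for some $b$. By (2) again, $C_j=[a,\infty)$. Thus block $j$ is not split, while tightness gives $S_j=\{a\}$ and $T_j=\{b\}$.

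The polyhedral function equal to $bt$ for $t\in[a,\infty)$, and to $+\infty$ elsewhere, is akin to $g_j$. Make this replacement in every tight block. The feasible sets do not change, and every block now is slack or has a polyhedral function. Theorem 3 says that block $j$ is split, a contradiction. q.e.d.

**Proof of the proposition.** We begin with (III). The stated inequality is necessary by Fenchel's inequality for $\tilde g_i$. It is sufficient by Theorem 1 with $A=S_i$ and $B=T_i$, since tightness places these sets in the relative boundaries of $C_i$ and $D_i$.

Now take $f_1=g_i$ and $f_2=g_i-\gamma$ in Theorem 1, so that $f_2^*=h_i+\gamma$. The resulting function $\tilde g_i$ satisfies $\tilde g_i\le g_i$ and $\tilde g_i^{\,*}\le h_i+\gamma$. Hence $g_i-\gamma\le\tilde g_i\le g_i$. Substituting it for $g_i$ leaves $g$ unchanged on $S$ and raises $h$ by $\gamma$ on $T$. The same construction applies to every akin problem, so the set of gaps is closed upward.

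By (1), every gap is at least $\mu$. Given $x\in S$ and $y\in T$, put
$$r_j=g_j(x_j)+h_j(y_j)-\langle x_j,y_j\rangle\ge0,\qquad \bar g_j=\max\bigl(g_j-r_j,\ \langle\cdot,y_j\rangle-h_j(y_j)\bigr).$$
Then $g_j-r_j\le\bar g_j\le g_j$, so $\bar g_j$ is akin to $g_j$. Moreover $\bar g_j(x_j)=\langle x_j,y_j\rangle-h_j(y_j)$ and $\bar g_j^{\,*}(y_j)\le h_j(y_j)$. The resulting problem has gap at most $\langle x,y\rangle$. So the infimum of the gaps is $\mu$. If $X$ is a vector space, then $\langle x,y\rangle=0$ and the gap $0$ occurs. This proves (III).

In (I), condition (a) implies (b) by (III). Condition (b) implies (a) by Theorem 2, applied to each akin problem. Conditions (b) and (c) are equivalent by Theorem 4. Part (II) follows from Theorem 3. q.e.d.

## Appendix B

These examples mark the limits of the proposition. All use the self-dual cone
$$Q=\{u\in\mathbb R^3\mid u_1\ge0,\ u_3\ge0,\ 2u_1u_3\ge u_2^2\}.$$
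A point of $Q$ with $u_1=0$ or $u_3=0$ has $u_2=0$.

**Counterexample 1.** *Tameness cannot be omitted from (I).* Let $X=Y=Q$, with three scalar blocks. Take $g_1=0$ on $\mathbb R$, $g_2(t)=t$ on $[-1,1]$, and $g_3=\delta_{\{0\}}$. Then $h_1=\delta_{\{0\}}$, $h_2(t)=|t-1|$ and $h_3=0$. The feasible sets are
$$S=\{(t,0,0)\mid t\ge0\},\qquad T=\{(0,0,t)\mid t\ge0\}.$$
Every block is slack on the primal side, but $\varphi=0$ and $\psi=1$.

**Counterexample 2.** *Slackness cannot be omitted from (II).* In $\mathbb R^3\times\mathbb R$ let
$$X=\{(u,s)\mid u_2=s,\ u_3=0\},\qquad Y=\{(v,t)\mid v_1=0,\ v_2+t=0\}.$$
Take $g_1=\delta_Q$ and, for some $\gamma\ge0$, take $g_2(s)=\max(-s,-\gamma)$ on $[0,\infty)$. Then $D_1=-Q$ and $D_2=(-\infty,0]$, so the second block is not split. Nevertheless $S_2=T_2=\{0\}$. Both blocks are tight. Here $\varphi=0$ and $\psi=\gamma$, which exhibits all the gaps asserted in (III).

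**Counterexample 3.** *Even exactly complementary unboundedness does not imply slackness.* In $\mathbb R^3\times\mathbb R^3$ take $g_1=g_2=\delta_Q$ and
$$X=\{((s,-r,0),(t,s,r))\mid r,s,t\in\mathbb R\}.$$
Then
$$Y=\{(v,w)\mid w_1=0,\ v_1+w_2=0,\ w_3=v_2\}.$$
Primal feasibility forces $r=0$ and then $s=0$. Dual feasibility forces successively $w_2=0$, $v_1=0$, $v_2=0$ and $w_3=0$. Hence
$$S=\{0\}\times\{(t,0,0)\mid t\ge0\},\qquad T=\{(0,0,-t)\mid t\ge0\}\times\{0\}.$$
In each block exactly one of $S_i$ and $T_i$ is unbounded. Yet both blocks are tight, so akin problems have every nonnegative gap.

**Counterexample 4.** *The domains alone can force a positive gap.* Let $m=1$ and $X=Y=\mathbb R^3_+$. Put
$$K=\{x\mid (x_1,x_2,-x_3)\in Q\},\qquad e=(0,1,0),$$
and let $g(x)=x_2$ on $C=e+K$. Since $K^\circ=-K$, the conjugate domain is $D=e-K$. The feasible sets are
$$S=\{(t,1,0)\mid t\ge0\},\qquad T=\{(0,1,t)\mid t\ge0\}.$$
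Thus $\mu=1$, and every akin problem has gap at least $1$.
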